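\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm c}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm p}}
\newcommand{\Es}{\mathcal{E}^{*}}
\newcommand{\Rtwo}{\mathsf{R}_2}
\newcommand{\Rdir}{\mathsf{R}_{\mathrm{dir}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Compression Noise Counts Half: The Exact Privacy-Accuracy-Communication Trade-off in Distributed Mean Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

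\begin{abstract}
A trusted server receives $b$ bits from each of $n$ clients and releases an $(\eps,\delta)$-differentially private mean of their vectors, which lie in the unit ball of $\mathbb R^d$. Chen, Song, \"Ozg\"ur and Kairouz determined the optimal error up to logarithmic factors, and later schemes match the Gaussian mechanism exactly. We go below the Gaussian mechanism and determine the trade-off with its leading constant, in high dimension and for $\delta$ smaller than every inverse polynomial in $n$. Let $\Ec=1/(n(4^{b/d}-1))$ and $\Ep=d\ln(1/\delta)/(n\eps)^2$. Our one-round scheme has mean squared error
\[
(1+o(1))\max\{\Ec,\ \Ep+\Ec/2\},
\]
whereas simulating the Gaussian mechanism gives $\max\{\Ec,8\Ep\}$. We prove a matching lower bound for all one-round schemes, biased or not. It holds for the $\ell_2^2$ error when $d=o(n\eps)$, and for the error in the worst direction with no upper limit on $d$. In particular, only half of the variance caused by compression can be credited to privacy.
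\end{abstract}

\section{Introduction}

In federated learning, a server repeatedly averages vectors held by its clients. Bandwidth limits force the clients to compress these vectors, and differential privacy (DP) \cite{dmns} forces the server to perturb the average. Both steps add error. Chen, Song, \"Ozg\"ur and Kairouz \cite{csok} showed that, in the central model, the randomness of the first step can do some of the work of the second. For vectors of norm at most $C$, their main result \cite[Theorem 4.4]{csok} gives squared error
\begin{equation}\label{eq:old}
O\left(C^2d\log(d/\delta)\max\left\{\frac1{nb},\ \frac{\log(1/\delta)+\eps}{n^2\eps^2}\right\}\right)
\end{equation}
with $b$ bits per client on average. Later work makes the compression error exactly Gaussian \cite{hegazy,liu}. This removes the factor $\log(d/\delta)$ and reproduces the uncompressed Gaussian mechanism with $O(n\eps^2/\log(1/\delta)+1)$ bits. Measured against that mechanism, compression is free.

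We ask whether compression is also free when measured against the best private mechanism. More generally, what is the exact error at a given $b$?

The answer rests on a difference between two kinds of noise. A noise vector drawn in advance can be checked against the data at almost no cost, since each client need only report one inner product. The server can then reject the rare draws that would leak too much. The compression error cannot be checked in this way, because it depends on all the messages. We show that the variance $\sigma_p^2$ of the checked noise and the variance $\sigma_c^2$ of the compression error, per coordinate of the sum, yield privacy as soon as
\[
\eps^2\left(\sigma_p^2+\tfrac12\sigma_c^2\right)\ \geq\ (1+o(1))\ln(1/\delta).
\]
We also show that no choice of encoders improves the resulting trade-off.

\textbf{Our contributions.} Define
\begin{equation}\label{eq:E}
\Ec=\frac{C^2}{n(4^{b/d}-1)},\qquad \Ep=\frac{C^2d\ln(1/\delta)}{n^2\eps^2},\qquad \Es=\max\left\{\Ec,\ \Ep+\frac{\Ec}2\right\}.
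\end{equation}
In the asymptotic regime \eqref{eq:regime} below, we achieve error $(1+o(1))\Es$ with messages of at most $b$ bits (Theorem~\ref{thm:upper}). This improves \eqref{eq:old} by a factor $\Omega(\log(d/\delta))$, and it improves Gaussian simulation by a factor of up to $8$. Theorem~\ref{thm:lower} is a matching converse. It does not follow from separate privacy and communication bounds, since $\Es$ exceeds $\max\{\Ec,\Ep\}$ by a factor of up to $3/2$. Corollary~\ref{cor:bits} gives the resulting communication cost with its constant, and Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
& Bits per client & Squared error\\ \hline
Coordinate subsampling \cite{csok} & $b$ on average & $O\big(\log(d/\delta)\max\{C^2d/(nb),\Ep\}\big)$\\ \hline
Gaussian simulation \cite{liu} & $b$ on average & $\max\{\Ec,\,8\Ep\}$\\ \hline
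Theorem~\ref{thm:upper} & at most $b$ & $\max\{\Ec,\,\Ep+\Ec/2\}$\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & at most $b$ & $\max\{\Ec,\,\Ep+\Ec/2\}$\\ \hline
\end{tabular}
\caption{Central DP in regime \eqref{eq:regime}, with factors $1+o(1)$ omitted. Outside the range $d=o(n\eps)$, the last row refers to the worst-direction error.}\label{tab}
\end{table}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_T=\sum_{i\in T}x_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\varphi$ is the standard Gaussian density on $\mathbb R^d$. The symbols $O_P$ and $o_P$ denote orders in probability.

\section{Problem Formulation}

\paragraph{Distributed mean estimation.}
Client $i\in[n]$ holds $x_i\in\mathbb R^d$ with $\|x_i\|\le C$, and the target is $\mu=x_{[n]}/n$. A random variable $W$, independent of the data, collects all shared and private randomness. In a \emph{$b$-bit scheme}, client $i$ sends $Y_i=\mathsf{enc}_i(x_i,W)$, which takes at most $2^b$ values, and the server releases $\hat\mu=\mathsf{dec}(Y_1,\dots,Y_n,W)$. As in \cite{csok}, the adversary sees only $\hat\mu$.

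\begin{definition}[Differential privacy]
A scheme is $(\eps,\delta)$-DP if $\PP_{x}(\hat\mu\in\mathcal S)\le e^\eps\,\PP_{x'}(\hat\mu\in\mathcal S)+\delta$ for all measurable $\mathcal S$ and all datasets $x,x'$ that differ in one client's vector.
\end{definition}

We consider the $\ell_2^2$ error and the worst-direction error,
\[
\Rtwo=\sup_x\E\|\hat\mu-\mu\|^2,\qquad \Rdir=d\cdot\sup_x\sup_{\|u\|=1}\E\ip{\hat\mu-\mu}{u}^2 .
\]
Always $\Rtwo\le\Rdir$, with equality when the error is isotropic.

\paragraph{Asymptotic regime.}
Let $L=\ln(1/\delta)$ and $\Lambda=L/\min\{\eps,1\}$. All parameters may depend on $n\to\infty$, subject to
\begin{equation}\label{eq:regime}
\ln n+\eps=o(L),\qquad \Lambda\le n^{1/30},\qquad d\ge n^{3/4},\qquad b\ge\Lambda^{10}.
\end{equation}
For example, one may take $\eps=1$, $\delta=n^{-\ln n}$ and $b\ge(\ln n)^{20}$. The exponents are not optimized. By scaling, we take $C=1$ from now on. Multiplying \eqref{eq:E} by $n^2/d$ gives variances per coordinate of the sum:
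\[
v_c=\frac{n}{d(4^{b/d}-1)}\le\frac n{b\ln4},\qquad v_p=\frac L{\eps^2},\qquad v^*=\max\{v_c,\ v_p+v_c/2\}.
\]

\section{Related Works}

\paragraph{Compression under central DP.}
Chen et al.\ \cite{chen24} sharpen the analysis of \cite{csok} so that its error approaches that of the Gaussian mechanism. Hegazy et al.\ \cite{hegazy} use shared randomness to make the aggregate quantization error Gaussian. The closest achievability result is that of Liu et al.\ \cite[Corollary 5.2]{liu}. They produce noise $N(0,\sigma^2I)$ on the sum with an expected $\frac d2\log_2(1+n/(d\sigma^2))$ bits per client, plus lower-order terms. Calibrating $\sigma$ to sensitivity $2$ \cite{bw} gives the second row of Table~\ref{tab}. If neighboring datasets only replace a vector by zero, the sensitivity is $1$, as in their statement, and $8\Ep$ becomes $2\Ep$. Both of our theorems hold unchanged under that convention, and $\Es<2\Ep$ whenever $\Ec<2\Ep$.

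\paragraph{Optimality results.}
Fingerprinting and group privacy give the order of $\Ep$ \cite{buv,su}. Wei, Bienstock and Polychroniadou \cite{wei} show that Gaussian noise is asymptotically optimal among additive, data-independent noises in high dimension, for small $\delta$. Our noise depends on the data. Exact optimality with limited communication has been studied under local DP \cite{isik}. The shuffle model, which we do not treat, is studied in \cite{csok,gd,asi}.

\paragraph{Techniques.}
We borrow channel simulation by rejection sampling \cite{harsha}, sign sketches \cite{charikar} and Maurey's sampling argument \cite{pisier}. Our envelope of densities is a Lipschitz extension, in the spirit of \cite{bcsz}. That additional noise can reduce $\delta$ multiplicatively is a theme of amplification by mixing \cite{bbgg}. Our converse builds on inner-product tracing \cite{dssuv} and on the repeated records of \cite{su}.

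\section{Distributed Mean Estimation}

We first describe the distribution that the server aims to sample, and then explain how to sample it from short messages. Fix $\zeta\in(0,1/2)$, let $\eps_0=(1-\zeta)\eps$, and set
\begin{gather*}
\sigma_c^2=\max\{(1+\zeta)^2v_c,\ \zeta v_p\},\qquad
\sigma_p^2=\max\Big\{\zeta v_p,\ \frac{(1+\zeta)L}{\eps_0^2}-\frac{\sigma_c^2}2\Big\},\qquad
s^2=\frac{\sigma_c^2}{(1+\zeta)n},\\
\lambda=1/\sigma_p,\qquad K=\eps_0\sigma_p,\qquad \kappa=\big(L(\ln n+\eps)\big)^{1/4},\qquad k=\lceil 3L/(\kappa\lambda)\rceil .
\end{gather*}
For $T,J\subseteq[n]$, define
\begin{align*}
M_T(z)&=\frac1\kappa\ln\Big(e^{\kappa^2}+\sum_{i\in T}e^{\kappa\ip z{x_i}}\Big),&
h(m)&=\int_\kappa^m(K-t)_+\,dt,\\
q_T(y)&=\varphi(y-\lambda x_T)\,e^{-h(M_T(y-\lambda x_T))},&
p_J(y)&=\max_{R\subseteq J}e^{-2\kappa\lambda|R|}q_{J\setminus R}(y).
\end{align*}
The target is $p=p_{[n]}$, whose integral is very close to $1$. The penalty $h$ discourages noise that is strongly aligned with some client's vector. The maximum over $R$ allows any client to be ignored at a cost of $2\kappa\lambda=o(\eps)$ in log-density.

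The server samples by rejection, with a proposal proportional to
\[
g(y)=\sum_{B\subseteq[n]}e^{-\kappa^2|B|/2}\,\varphi(y-\lambda x_{[n]}+\kappa x_B).
\]
More precisely, it uses the versions $p^{(k)}$ and $g^{(k)}$ in which $R$ and $B$ have size at most $k$. A candidate has the form $y=\lambda x_{[n]}+z$, where $z=Z-\kappa x_B$ and $Z\sim N(0,I)$. Its acceptance ratio is
\begin{equation}\label{eq:ratio}
\frac{p^{(k)}(y)}{g^{(k)}(y)}=
\frac{\max_{|R|\le k}\exp\big\{-2\kappa\lambda|R|-\lambda\ip z{x_R}-\frac{\lambda^2}2\|x_R\|^2-h(M_{[n]\setminus R}(z+\lambda x_R))\big\}}
{\sum_{|B'|\le k}\exp\big\{-\frac{\kappa^2}2|B'|-\kappa\ip z{x_{B'}}-\frac{\kappa^2}2\|x_{B'}\|^2\big\}} .
\end{equation}
This ratio depends on the data only through the numbers $\ip Z{x_i}$ and $\ip{x_i}{x_j}$. The server can therefore select a candidate without knowing $y$. It then assembles $y$, up to Gaussian error, from the compressed vectors. Algorithm~\ref{alg} gives the details.

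\begin{algorithm}[ht]
\caption{Compressed Mean Estimation with Screened Noise}\label{alg}
\begin{algorithmic}
\STATE \textbf{Shared randomness:} a codebook for each client, and independent $N(0,I)$ vectors $G_l$ ($l\le\lceil2L\Lambda^8\rceil$) and $Z_t$ ($t\le\lceil5L\rceil$) common to all clients.
\FOR{client $i\in[n]$}
\STATE Send the index of a codeword $\hat x_i$ that simulates $N(x_i,s^2I)$ (Lemma~\ref{lem:sim}).
\STATE Send the signs of all $\ip{G_l}{x_i}$.
\STATE Send $\|x_i\|$ and all $\ip{Z_t}{x_i}$, clipped to $[-L,L]$ and rounded to multiples of $\Lambda^{-4}$.
\ENDFOR
\STATE Estimate $\ip{x_i}{x_j}$ by the product of the reported norms and $\cos(\pi f_{ij})$, where $f_{ij}$ is the fraction of signs on which $i$ and $j$ disagree.
\FOR{$t=1,\dots,\lceil5L\rceil$}
\STATE Set $Z=Z_t$. Draw $B\subseteq[n]$ with $|B|\le k$, with probability proportional to $e^{-\kappa^2|B|/2}$.
\STATE Evaluate \eqref{eq:ratio} on the estimated inner products. Leave the loop with this probability, capped at $1$.
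\ENDFOR
\STATE Set $a_i=1-\kappa\sigma_p\mathbf 1\{i\in B\}$.
\STATE \textbf{Return:} $\hat\mu=\frac1n\big(\sum_ia_i\hat x_i+\sigma_pZ+N(0,(\sigma_c^2-s^2\sum_ia_i^2)I)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[$\ell_2$ mean estimation]\label{thm:upper}
Assume \eqref{eq:regime}. If $\zeta\to0$ sufficiently slowly, then for large $n$ Algorithm~\ref{alg} is an $(\eps,\delta)$-DP $b$-bit scheme, and
\[
\Rtwo\le\Rdir\le(1+o(1))\max\left\{\Ec,\ \Ep+\frac{\Ec}2\right\}.
\]
\end{theorem}

\begin{remark}[Costs of the scheme]
Like the seeds in \cite{csok}, the shared randomness must be hidden from the adversary. Here part of it is common to all clients, which is a stronger trust assumption than pairwise seeds. The estimator may be biased, although its squared bias is at most $\Rdir/d$. The scheme is not computationally efficient, and we make no claim about practical values of $n$.
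\end{remark}

\subsection{Lower bounds}

The converse allows biased estimators and arbitrary hidden shared randomness.

\begin{theorem}[Joint privacy and communication lower bound]\label{thm:lower}
Assume \eqref{eq:regime}. Every sequence of $(\eps,\delta)$-DP $b$-bit schemes satisfies
\[
\Rdir\ge(1-o(1))\max\left\{\Ec,\ \Ep+\frac{\Ec}2\right\}.
\]
The same bound holds for $\Rtwo$ if $d=o(n\eps)$, and also if $d=o(nb)$ and $\Ec\ge2\Ep$.
\end{theorem}

The proof has two parts. First, whatever the encoders are, compression displaces the released sum by $r$ in a random direction with probability at least about $e^{-r^2/(2v_c)}$. Second, we remove a chain of correlated groups of clients, one group at a time. For a scheme with variance $\sigma^2$, this leads to a contradiction once the initial offset exceeds $\eps\sigma^2$, provided that all probabilities stay above $\delta$. Creating this offset by removing clients costs $\eps$ per unit in log-probability. Obtaining the first $r=\eps v_c$ units from compression costs half as much. Hence $\eps^2\sigma^2-\eps^2v_c/2$ must be at least about $L$. Appendix~\ref{app:lower} gives the full argument.

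Solving $\Es=(1+\eta)\Ep$ for $b$ gives the communication cost.

\begin{corollary}\label{cor:bits}
Let $n,d,\eps,\delta$ satisfy \eqref{eq:regime}, and fix $\eta\in(0,1]$. The least number of bits per client that allows $\Rdir\le(1+\eta)\Ep$ under $(\eps,\delta)$-DP is
\[
(1+o(1))\,\frac d2\log_2\left(1+\frac{n\eps^2}{2\eta d\ln(1/\delta)}\right).
\]
The same holds for $\Rtwo$ when $d=o(n\eps)$.
\end{corollary}

When $d\gg n\eps^2/L$, this cost is $(1+o(1))\,n\eps^2/(4\eta L\ln2)$. It is dimension-free, as in \cite{csok}, but it grows like $1/\eta$. Thus no fixed multiple of $n\eps^2/L$ bits attains the uncompressed optimum.

One case remains open within \eqref{eq:regime}. If $d=\Omega(n\eps)$ and $\Ec<2\Ep$, we do not rule out a better constant for $\Rtwo$. By Theorem~\ref{thm:lower}, a scheme achieving it would need non-isotropic error.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

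We fix $\zeta$ and take $n$ large. Implicit constants may depend on $\zeta$, except in $O(\zeta)$, and all estimates are uniform in the data. The definitions and \eqref{eq:regime} give
\begin{gather}
K\asymp\sqrt L,\quad \lambda K=\eps_0,\quad \lambda^2+\sigma_c^{-2}=O(\eps^2/L),\quad \sqrt{\ln n}+\lambda=o(\kappa),\quad\kappa=o(K),\quad \kappa k\asymp L^{3/2}/\eps,\label{eq:par}\\
K^2+\eps_0^2\sigma_c^2/2\ge(1+\zeta)L,\qquad \sigma_p^2+\sigma_c^2\le(1+O(\zeta))v^*.\label{eq:par2}
\end{gather}
In particular, $\sum_ia_i^2\le n+k\kappa^2\sigma_p^2=n+O(\Lambda^3)\le(1+\zeta)n$. So the variance in the last line of Algorithm~\ref{alg} is nonnegative.

\subsection{The target distribution}

\begin{lemma}\label{lem:dom}
For all $R$ and $y$, we have $e^{-\kappa\lambda|R|}\varphi(y-\lambda x_{[n]\setminus R})\le g(y)$. Moreover, $p^{(k)}\le g^{(k)}$ and $0\le p-p^{(k)}\le\delta^3g$. Each of $p,p^{(k)},g,g^{(k)}$ has integral $1+O(1/n)$.
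\end{lemma}
\begin{proof}
Let $z=y-\lambda x_{[n]}$. Form $B\subseteq R$ by keeping each element independently with probability $\lambda/\kappa\le1$. Then
\[
\E\big[\|z+\kappa x_B\|^2+\kappa^2|B|\big]\le\|z+\lambda x_R\|^2+2\kappa\lambda|R|.
\]
Hence some $B\subseteq R$ satisfies $e^{-\kappa^2|B|/2}\varphi(z+\kappa x_B)\ge e^{-\kappa\lambda|R|}\varphi(z+\lambda x_R)$. This proves the first claim. Since $h\ge0$ and $|B|\le|R|$, it also proves $p\le g$ and $p^{(k)}\le g^{(k)}$. A term of $p$ with $|R|>k$ is at most $e^{-\kappa\lambda k}g\le\delta^3g$.

All four functions lie between $q_{[n]}$ and $g$. We have $\int g=(1+e^{-\kappa^2/2})^n$, and
\[
\int q_{[n]}\ge1-K\,\E[M_{[n]}(Z)-\kappa]\ge1-\frac K\kappa\sum_i\E e^{\kappa\ip Z{x_i}-\kappa^2}\ge1-\frac{Kn}\kappa e^{-\kappa^2/2}.
\]
Both bounds are $1+O(1/n)$, because $\ln n=o(\kappa^2)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $j\in[n]$, $J=[n]\setminus\{j\}$ and $v=\lambda x_j$. For every $y$:
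\begin{enumerate}
\item[(a)] $p(y)\ge e^{-2\kappa\lambda}p_J(y)$;
\item[(b)] $p(y)\le\max\{p_J(y),\ p_J(y-v)\}$;
\item[(c)] $p(y)\le\max\{e^{\eps_0+\lambda^2/2}p_J(y),\ e^{-K^2+K\kappa}g(y-Kx_j)\}$;
\item[(d)] $p_J(y+v)\,p_J(y-v)\ge e^{-(1+K\kappa)\lambda^2}p_J(y)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by restricting the maximum to sets $R$ containing $j$.

Let $R$ attain the maximum in $p(y)$. If $j\in R$, then $p(y)\le p_J(y)$, which gives (b) and (c). Otherwise, put $T=[n]\setminus R$, $T'=T\setminus\{j\}$, $z=y-\lambda x_T$ and $m=M_T(z)$. Since $M_{T'}\le M_T$, we have $q_T(y)\le q_{T'}(y-v)$, which gives (b).

For (c), note that $\ip z{x_j}\le m$ and $M_{T'}(z+v)\le m+\lambda$. The function $h$ is concave and nondecreasing, so
\[
\ln\frac{q_T(y)}{q_{T'}(y)}\le\lambda\ip z{x_j}+\frac{\lambda^2}2+\lambda(K-m)_+ .
\]
If $\ip z{x_j}\le K$, the right side is at most $\lambda K+\lambda^2/2$, as required. If $\ip z{x_j}>K$, then $h(m)=(K-\kappa)^2/2$ and $\varphi(z)\le e^{-K^2/2}\varphi(z-Kx_j)$. Lemma~\ref{lem:dom} then bounds $p(y)$ by the second term in (c).

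For (d), the Hessian of every $M_T$ lies between $0$ and $\kappa I$. Concavity of $h$ and $0\le h'\le K$ give
\[
h(M_T(z+v))+h(M_T(z-v))-2h(M_T(z))\le K\kappa\|v\|^2 .
\]
Thus every $q_T$ satisfies the inequality in (d). Apply it to the term that attains $p_J(y)$.
\end{proof}

The next lemma shows that privacy can fail only when both sources of noise are atypical.

\begin{lemma}\label{lem:priv}
Let $\gamma$ be the density of $N(0,\lambda^2\sigma_c^2I)$, and let $p,p'$ be the targets of neighboring datasets. For all measurable $\mathcal S$,
\[
\int_{\mathcal S}p*\gamma\le e^{\eps_0+o(\eps)}\int_{\mathcal S}p'*\gamma+\delta^{1+\zeta/2}.
\]
\end{lemma}
\begin{proof}
Let the datasets differ at $j$, and use the notation of Lemma~\ref{lem:local}. Define
\[
\mathcal A=\{y:p(y)>e^{\eps_0+\lambda^2/2}p_J(y)\},\qquad \mathcal A'=\{w:\ip wv>\eps_0\lambda^2\sigma_c^2\}.
\]
By (c), a Gaussian tail bound and \eqref{eq:par2},
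\begin{equation}\label{eq:both}
\int_{\mathcal A}p\cdot\int_{\mathcal A'}\gamma\le2e^{-K^2+K\kappa}\,e^{-\eps_0^2\sigma_c^2/2}\le\delta^{1+\zeta/2}.
\end{equation}

Fix $y_0$ and let $f(y)=p_J(y)\gamma(y_0-y)$. Put $\eps_1=\eps_0+(\lambda^2+\sigma_c^{-2})/2=\eps_0+o(\eps)$. We claim that
\begin{equation}\label{eq:point}
p(y)\gamma(y_0-y)\le e^{\eps_1}\max\{f(y),f(y-v)\}
\end{equation}
unless $y\in\mathcal A$ and $y_0-y\in\mathcal A'$. For $y\notin\mathcal A$ this is immediate. For $w=y_0-y\notin\mathcal A'$, we have $\gamma(w)\le e^{\eps_1}\gamma(w+v)$, and the claim follows from (b).

By (d), $f(y+v)f(y-v)\ge e^{-\chi}f(y)^2$, where $\chi=(1+K\kappa)\lambda^2+\sigma_c^{-2}=o(\eps^2)$ by \eqref{eq:par}. Let $\bar f=f/\int f$. Taking logarithms and integrating against $\bar f$ gives
\[
\mathrm{KL}\big(\bar f\,\|\,\bar f(\cdot-v)\big)+\mathrm{KL}\big(\bar f\,\|\,\bar f(\cdot+v)\big)\le\chi .
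\]
Both terms are nonnegative. Pinsker's inequality therefore yields $\int\max\{f(y),f(y-v)\}\,dy\le(1+\sqrt{\chi/2})\int f$. Integrating \eqref{eq:point}, we obtain
\[
p*\gamma\le e^{\eps_0+o(\eps)}\,p_J*\gamma+(p\mathbf 1_{\mathcal A})*(\gamma\mathbf 1_{\mathcal A'})
\]
at every $y_0$. Finally, $p_J\le e^{2\kappa\lambda}p'=e^{o(\eps)}p'$ by (a), and \eqref{eq:both} bounds the integral of the last term.
\end{proof}

\subsection{Communication cost}

\begin{lemma}\label{lem:sim}
Let $I_0=\frac d2\ln(1+1/(ds^2))$. With a shared random codebook, a client holding $\|x\|\le1$ can convey a vector whose law is within total variation $3\delta^4$ of $N(x,s^2I)$, using at most $I_0/\ln2+O(\sqrt{I_0L}+\ln L)$ bits.
\end{lemma}
\begin{proof}
Let $f$ and $f_0$ be the densities of $N(x,s^2I)$ and $N(0,(s^2+1/d)I)$. Put $\rho=1/(1+ds^2)$, so that $d\rho\le2I_0$. For $G\sim N(0,I)$,
\[
\ln\frac f{f_0}(x+sG)=I_0+\frac\rho2\big(d\|x\|^2-\|G\|^2\big)+d\rho s\ip xG .
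\]
The last term is Gaussian with variance at most $d\rho$. Also, $\PP(\|G\|^2\le d-2\sqrt{dt})\le e^{-t}$ \cite{lm}. Taking $t=4L$, the log-ratio exceeds $\tau=I_0+7\sqrt{I_0L}$ with probability at most $2\delta^4$.

Draw $\lceil8Le^\tau\rceil$ independent codewords from $f_0$. The client accepts each with probability $\min\{1,e^{-\tau}f/f_0\}$, and sends the first accepted index, or $1$ if there is none. An accepted codeword has density proportional to $\min\{f,e^\tau f_0\}$, so its law is within $2\delta^4$ of $f$. Each trial succeeds with probability at least $e^{-\tau}/2$, so all trials fail with probability at most $\delta^4$.
\end{proof}

Since $1/(ds^2)\le(4^{b/d}-1)/(1+\zeta)$, concavity of the logarithm gives
\[
b\ln2-I_0\ge\frac d2\cdot\frac\zeta{1+\zeta}\,(1-4^{-b/d})=\Omega(\min\{b,d\}).
\]
Also $s^2=\Omega(1/(nL))$, so $I_0=O(\min\{b,d\ln n\})$. The signs and rounded numbers take $O(\Lambda^9)$ bits. By \eqref{eq:regime}, the total overhead $O(\sqrt{I_0L}+\Lambda^9)$ is $o(\min\{b,d\})$. Each client thus sends at most $b$ bits.

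\subsection{Privacy and accuracy}

The signs of two nonzero vectors disagree with probability equal to their angle divided by $\pi$. By Hoeffding's inequality, all estimates of $\ip{x_i}{x_j}$ have error $O(\Lambda^{-4})$, except with probability $2n^2\delta^4$.

Define an \emph{ideal run} by making four changes:
\begin{itemize}
\item the vectors $G_l$ are conditioned on these estimates being accurate;
\item each $\hat x_i$ is exactly $N(x_i,s^2I)$, independently of everything else;
\item nothing is clipped;
\item the supply of candidates is unlimited.
\end{itemize}

In the ideal run, every inner product entering \eqref{eq:ratio} has error $O(\Lambda^{-4})$. The function $h$ is $K$-Lipschitz, and $M_T$ is $1$-Lipschitz for the sup norm on the numbers $\ip z{x_i}$. Hence every exponent in \eqref{eq:ratio} has error
\[
O\big((\kappa^2k^2+K\kappa k)\Lambda^{-4}\big)=O(L^3\eps^{-2}\Lambda^{-4})=o(\min\{\eps,1\}).
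\]
The true ratio is at most $1$, so capping preserves this relative accuracy. By Lemma~\ref{lem:dom}, each candidate is accepted with probability at least $1/2$. The accepted point $y=\lambda x_{[n]}-\kappa x_B+Z$ has density within a factor $e^{\pm o(\min\{\eps,1\})}$ of $p^{(k)}$. Given $(Z,B)$, the remaining noise in $n\hat\mu$ is $N(0,\sigma_c^2I)$. Therefore
\begin{equation}\label{eq:ideal}
\lambda n\hat\mu=y+N(0,\lambda^2\sigma_c^2I),
\end{equation}
with independent summands. The real and ideal runs can be coupled to agree except with probability
\[
O\big(n^2\delta^4+nLe^{-L^2/2}+2^{-5L}\big)\le\delta^3 .
\]

\emph{Privacy.} Combine this coupling with \eqref{eq:ideal}, Lemma~\ref{lem:priv} and $0\le p-p^{(k)}\le\delta^3g$. For neighboring datasets we get
\[
\PP_x(\hat\mu\in\mathcal S)\le e^{\eps_0+o(\eps)}\PP_{x'}(\hat\mu\in\mathcal S)+O\big(e^\eps\delta^{1+\zeta/2}\big).
\]
Since $\eps_0=(1-\zeta)\eps$ and $e^\eps=\delta^{-o(1)}$, the scheme is $(\eps,\delta)$-DP for large $n$.

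\emph{Accuracy.} For a unit vector $u$, the bound $p^{(k)}\le g$ gives
\[
\E\ip{y-\lambda x_{[n]}}u^2\le(1+o(1))\sum_Be^{-\kappa^2|B|/2}(1+\kappa^2|B|^2)=1+o(1).
\]
So the ideal run has $n^2\E\ip{\hat\mu-\mu}u^2\le(1+o(1))(\sigma_p^2+\sigma_c^2)$.

In the real run, $|\ip{\hat x_i}u|$ is at most the largest of $e^{O(I_0+L)}$ absolute values of Gaussians with variance $s^2+1/d$. Both $s^2$ and $I_0\le1/(2s^2)$ are at most $n^{O(1)}$. Similarly, $Z$ is one of $\lceil5L\rceil$ standard Gaussian vectors. It follows that $\E\ip{\hat\mu-\mu}u^4\le n^{O(1)}$. By Cauchy--Schwarz, the event on which the coupling fails adds at most $n^{O(1)}\delta^{3/2}=o(v_p)$ to $n^2\E\ip{\hat\mu-\mu}u^2$.

By \eqref{eq:par2}, $\Rdir\le(1+O(\zeta)+o(1))\Es$. Letting $\zeta\to0$ slowly completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Symbols introduced in this appendix are local to it. Put $D=4^{-b/d}$, so that $v_c=\frac nd\cdot\frac D{1-D}$. We use the Gaussian distortion-rate bound \cite{ct}: if $g\sim N(0,I_d)$ and $Y$ takes at most $2^b$ values, then
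\begin{equation}\label{eq:rd}
\E\|g-\E[g\mid Y]\|^2\ge dD .
\end{equation}

Fix $\zeta\in(0,1)$. Rescale the scheme to the ball of radius $1+\zeta$, and extend it to all of $\mathbb R^d$ by projecting each input onto that ball. Privacy and message length are unchanged. Write $S=x_{[n]}$, $\hat S=n\hat\mu$ and $V=\hat S-S$. A vector with law $N(0,cI/d)$, where $c\le1+\zeta$, leaves the ball with probability $e^{-\Omega(d)}$. So whenever each input has such a marginal law and the inputs are independent of $W$,
\begin{equation}\label{eq:sigma}
\E\|V\|^2\le d\sigma^2,\qquad\text{where }\ \sigma^2=(1+\zeta)^3n^2\Rtwo/d+1/n .
\end{equation}
Since $1/n=o(v_p)$ and $\zeta$ is arbitrary, the claims about $\Rtwo$ follow once we show $\sigma^2\ge(1-o(1))v^*$.

\subsection{Communication alone}

\begin{lemma}\label{lem:comm}
If $d=o(nb)$, then $\sigma^2\ge(1-o(1))v_c$.
\end{lemma}
\begin{proof}
Let $x_i=\theta+g_i/\sqrt d$, with independent $\theta\sim N(0,\zeta I/d)$ and $g_i\sim N(0,I)$. Put
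\[
G=\sum_ig_i,\qquad e=\sum_i\big(g_i-\E[g_i\mid Y_i,W,\theta]\big).
\]
The pairs $(g_i,Y_i)$ are independent given $(W,\theta)$. Hence $e$ has mean zero given all messages and $(W,\theta)$. Moreover, $\E\ip Ge=\E\|e\|^2=nd\bar D$ for some $\bar D\in[D,1]$, by \eqref{eq:rd}. Therefore
\[
\E\ip Ve=-n\sqrt d\,\bar D,\qquad \E\|\bar DG-e\|^2=nd\bar D(1-\bar D).
\]
The vector $V$ is a function of $(x,W)$. Also, $\E[G\mid x,W]=\sqrt d\,S/(1+n\zeta)$ has mean squared norm at most $d/\zeta$. So $|\E\ip VG|\le\sigma d/\sqrt\zeta$, and
\[
n\sqrt d\,\bar D=\E\ip V{\bar DG-e}-\bar D\,\E\ip VG\le\sigma d\sqrt{n\bar D(1-\bar D)}+\bar D\sigma d/\sqrt\zeta .
\]
Dividing by the left side and using $\bar D\ge D$ gives $1\le\sigma v_c^{-1/2}(1+\sqrt{\Ec/\zeta})$. Finally, $\Ec\le d/(nb\ln4)\to0$.
\end{proof}

This settles the case $d=o(nb)$ and $\Ec\ge2\Ep$.

\subsection{The joint bound}

Assume $d=o(n\eps)$, which implies $d=o(nb)$. Suppose for contradiction that $\liminf\sigma^2/v^*<1$. By Lemma~\ref{lem:comm}, we may pass to a subsequence on which $v_c<2v_p$ and
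\[
v_c/v_p\to c_0,\qquad\sigma^2/v_p\to s_0,\qquad c_0\le s_0<1+c_0/2 .
\]
Choose constants $s_0<s_1<s_2<1+c_0/2$, and put $\tau=s_2-s_1$. Choose a constant $\nu\in(0,1)$ and an integer $m$ such that
\[
\tau':=\nu^2\tau\,\frac{s_1+s_2}{2s_1}>\tau,\qquad m(\tau'-\tau)>1 .
\]
Define
\begin{gather*}
r=\eps v_c,\qquad t_1=\lfloor(s_2-c_0)L/\eps\rfloor,\qquad t=t_2=\dots=t_m=\lfloor\tau L/\eps\rfloor,\\
a=r+t_1,\qquad\varrho=1-t/a,\qquad h=a\sqrt{1-\varrho^2}.
\end{gather*}
Since $L/\eps\to\infty$, we have $a=(s_2+o(1))L/\eps$ and $\varrho\to s_1/s_2$. As $h^2=t(2a-t)$,
\begin{equation}\label{eq:h}
h\asymp L/\eps,\qquad \frac{\nu^2h^2}{2s_1v_p}=(\tau'+o(1))L .
\end{equation}

\paragraph{Step 1: the hard instance.}
A \emph{chain} is built from independent $\xi_1,\dots,\xi_{m+1}\sim N(0,I/d)$ by setting
\[
u_{m+1}=\xi_{m+1},\qquad u_l=\varrho u_{l+1}+\sqrt{1-\varrho^2}\,\xi_l\quad(l\le m).
\]
For $l\le m$, its $l$-th group consists of $t_l$ clients who hold $u_l$. Because $\varrho a+t=a$,
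\begin{equation}\label{eq:chain}
ru_1+\sum_{l\le m}t_lu_l=h\sum_{l\le m}\xi_l+\varrho a\,\xi_{m+1}.
\end{equation}
Take $N$ independent chains, where $d/L=o(N)$ and $N=o(n\eps/L)$. They occupy $o(n)$ clients. Each of the other $n'=(1-o(1))n$ \emph{background} clients holds $\frac r{n'}\sum_{j\le N}u_1^{(j)}$ plus an independent $N(0,I/d)$ vector. Since $Nr^2/n'^2\to0$, the bound \eqref{eq:sigma} applies.

The $d\times Nm$ matrix with columns $\xi_l^{(j)}$, $l\le m$, has operator norm at most $2+\sqrt{Nm/d}$ with probability at least $1-e^{-d/2}$ \cite{ds}. On that event, $\sum_{j,l}\ip V{\xi_l^{(j)}}^2=O(1+N/d)\|V\|^2$. Now $(d/N+1)\sigma^2=o(Lv_p)=o(h^2)$. Taking expectations and averaging over $j$, we find a fixed chain for which
\begin{equation}\label{eq:small}
\ip V{\xi_l}=o_P(h)\qquad(l\le m).
\end{equation}
From now on, $\xi_l$ and $u_l$ refer to this chain, and $u=u_1$.

Let $\mathcal F$ be generated by $W$ and the other chains. The background inputs can be written as $\theta+g_i'/\sqrt d$, where $\theta$ is determined by the other chains. Given $\mathcal F$ and $\xi$, the $g_i'$ are independent $N(\alpha u,I)$ vectors, with $\alpha=r\sqrt d/n'$.

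Let $\PP_0$ denote the experiment in which the background inputs are instead $\theta+g_i/\sqrt d$, with independent $g_i\sim N(0,I)$. Let $U$ be $\hat S$ minus the sum of all inputs outside the chosen chain. For $1\le l\le m+1$, define the event
\[
E_l=\big\{\|U\|^2\le s_1dv_p,\ \text{ and }\ip U{\xi_{l'}}\ge\nu h\text{ for all }l\le l'\le m\big\}.
\]
Steps 2--4 prove that
\begin{equation}\label{eq:start}
\PP_0(E_1)\ge\delta^{c_0/2+o(1)} .
\end{equation}

\paragraph{Step 2: moving the inputs without changing the messages.}
Given $\mathcal F$, the message of background client $i$ is a deterministic function $Y_i(g)$ of its Gaussian component $g$. For $g\sim N(0,I)$, put
\[
e=g-\E[g\mid Y_i(g)],\qquad\Sigma_i=\E ee^\top\preceq I,\qquad D_i=\tr\Sigma_i/d,\qquad\beta_i=\alpha/D_i .
\]
By \eqref{eq:rd}, $\alpha\le\beta_i\le\beta:=\alpha/D$. The identity $r/D=r+\eps n/d$ and the range $n^{3/4}\le d\le n\eps$ give $\beta=O(\Lambda n^{-3/8})$. Since $\Lambda\le n^{1/30}$,
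\begin{equation}\label{eq:beta}
n\beta^3=o(1),\qquad\iota:=n\beta/d=o(1/\Lambda).
\end{equation}

Independently for each $i$, draw $g_i''$ from $N(0,I)$ conditioned on $Y_i(g_i'')=Y_i(g_i')$. Set $g_i=g_i''$ with probability $\psi(g_i',g_i'')$, and $g_i=g_i'$ otherwise, where
\[
\psi(g,g^*)=\min\{1,\ \beta_i\ip u{g-g^*}_+\}.
\]
Call the resulting experiment, with background inputs $\theta+g_i/\sqrt d$, $\mathbb Q$. The messages are unchanged, and so is $\hat S$. Thus, with $V$ the error from Step 1,
\begin{equation}\label{eq:U}
U=V+\sum_{l\le m}t_lu_l+\Delta,\qquad\Delta=\frac1{\sqrt d}\sum_i(g_i'-g_i).
\end{equation}
The inputs under $\mathbb Q$ depend on $W$. We will not apply the privacy or accuracy guarantee to them.

Condition on $\mathcal F$ and $\xi$, and assume $\|u\|\le2$, which holds with probability $1-o(1)$. Let $g,g^*$ be $N(0,I)$ vectors that share the message $Y_i$ and are conditionally independent given it. Let $w(g)=e^{\alpha\ip ug-\alpha^2\|u\|^2/2}$, which is the density of $(g_i',g_i'')$ relative to $(g,g^*)$. In every fixed $L^p$ norm,
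\begin{equation}\label{eq:exp}
w(g)=1+\alpha\ip ug+O(\beta^2),\qquad\psi(g,g^*)=\beta_i\ip u{g-g^*}_++O(\beta^2).
\end{equation}
The second estimate uses $0\le x-\min\{1,x\}\le x^2$ for $x\ge0$. Both are uniform over encoders, because $g$ and $g^*$ are marginally standard Gaussian.

\paragraph{Step 3: $E_1$ has constant probability under $\mathbb Q$.}
The vector $g-g^*$ is symmetric and has covariance $2\Sigma_i$. By \eqref{eq:exp}, uniformly over unit vectors $z$,
\[
\E\ip{g_i'-g_i}z=\E\big[w(g)\psi(g,g^*)\ip{g-g^*}z\big]=\beta_i\,z^\top\Sigma_iu+O(\beta^2),\qquad \E\ip{g_i'-g_i}z^2=O(\beta).
\]
Let $\Gamma=d^{-1/2}\sum_i\beta_i\Sigma_i$. Then $\Delta$ has conditional covariance at most $O(\iota)I$. Its conditional mean is within $O(n\beta^2/\sqrt d)=O(\sqrt\iota)$ of $\Gamma u$, by \eqref{eq:beta}.

The matrix $\Gamma$ is positive semidefinite and independent of $\xi$, with $\tr\Gamma=rd$ and $\|\Gamma\|\le\iota\sqrt d$. As $r=O(\Lambda)=O(\sqrt d)$, its Frobenius norm satisfies $\|\Gamma\|_F^2=O(\iota d^2)$. So $\E\|\Gamma u\|^2=O(\iota d)$, and $\ip{\Gamma u}{\xi_l}$ has mean $r\,\E\ip u{\xi_l}$ and variance $O(\iota)$. Using $v_p\ge1/\Lambda$, we conclude that
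\[
\|\Delta\|^2=o_P(dv_p),\qquad \ip\Delta{\xi_l}=r\,\E\ip u{\xi_l}+o_P(1).
\]

Next, $\ip{\xi_l}{\xi_{l'}}=\mathbf 1\{l=l'\}+o_P(1)$ and $\|\sum_lt_lu_l\|^2=O_P(Lv_p)=o_P(dv_p)$. Together with \eqref{eq:chain}, \eqref{eq:small} and \eqref{eq:U}, this gives
\[
\ip U{\xi_l}=(1+o_P(1))h\quad(l\le m),\qquad\|U\|\le\|V\|+o_P(\sqrt{dv_p}).
\]
Since $s_0<s_1$, Markov's inequality for $\|V\|^2$ shows that $\liminf\mathbb Q(E_1)>0$.

\paragraph{Step 4: change of measure.}
Condition again on $\mathcal F$ and $\xi$, with $\|u\|\le2$. The pair $(g,g^*)$ is exchangeable. Hence the density of $g_i$ under $\mathbb Q$, relative to $N(0,I)$, is
\begin{align*}
\ell_i(g)&=w(g)+\E\big[w(g^*)\psi(g^*,g)-w(g)\psi(g,g^*)\ \big|\ g\big]\\
&=1+\alpha\ip ug-\beta_i\ip ue+O(\beta^2),
\end{align*}
where the error is measured in $L^3$. The linear term has variance $u^\top H_iu$, with
\[
H_i=\alpha^2(I-\Sigma_i)+(\beta_i-\alpha)^2\Sigma_i,\qquad \tr H_i/d=\alpha^2(1/D_i-1).
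\]
Fix $q\in(1,2]$. For $x\ge-1$ we have $(1+x)^q\le1+qx+\frac{q(q-1)}2x^2+O(|x|^3)$. Since $\E\ell_i=1$, writing $H=\sum_iH_i$ gives
\[
\prod_i\E\ell_i^q\le\exp\Big(\frac{q(q-1)}2\,u^\top Hu+O(n\beta^3)\Big).
\]

The matrix $H$ is positive semidefinite and independent of $u$, and
\[
\tr H/d\le n'\alpha^2(1/D-1)=\frac n{n'}\,\eps^2v_c=(c_0+o(1))L,\qquad\|H\|\le n\beta^2 .
\]
Given $\mathcal F$, the variance of $u^\top Hu$ is thus $2\|H\|_F^2/d^2=O(\iota\beta L)=o(1)$. So the event
\[
\mathcal G=\{\|u\|\le2,\ u^\top Hu\le\tr H/d+1\}
\]
has probability $1-o(1)$. The law of $(\mathcal F,\xi)$ is the same under $\mathbb Q$ and $\PP_0$, and $E_1$ is determined by $\mathcal F$, $\xi$ and the $g_i$. H\"older's inequality yields
\[
\mathbb Q(E_1\cap\mathcal G)\le\PP_0(E_1)^{1-1/q}\exp\Big(\frac{q-1}2(c_0+o(1))L\Big).
\]
By Step 3, $\PP_0(E_1)\ge\delta^{qc_0/2+o(1)}$. As $q>1$ is arbitrary, \eqref{eq:start} follows.

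\paragraph{Step 5: removing the chain.}
Let $\PP_l$ be obtained from $\PP_0$ by setting the inputs in groups $1,\dots,l$ of the chosen chain to zero. In each of these experiments, the chain vectors and the $g_i$ are independent of $W$. Given these vectors, $E_l$ is a fixed set of outputs. Applying the definition of DP $t_l$ times and averaging gives
\begin{equation}\label{eq:group}
\PP_l(E_l)\ge e^{-\eps t_l}\,\PP_{l-1}(E_l)-t_l\delta .
\end{equation}
Under $\PP_l$, no input depends on $\xi_l$. So $\xi_l$ is independent of $(U,\xi_{l+1},\dots,\xi_m)$, and given these variables $\ip U{\xi_l}\sim N(0,\|U\|^2/d)$. By \eqref{eq:h},
\begin{equation}\label{eq:fresh}
\PP_l(E_l)\le\delta^{\tau'+o(1)}\,\PP_l(E_{l+1}).
\end{equation}

Note that $t_l\delta=\delta^{1-o(1)}$ and $s_2-c_0/2<1$. Hence \eqref{eq:start} and \eqref{eq:group} give $\PP_1(E_1)\ge\delta^{s_2-c_0/2+o(1)}$. Alternating \eqref{eq:fresh} and \eqref{eq:group}, we obtain by induction
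\[
\PP_l(E_l)\ge\delta^{\,s_2-c_0/2-(l-1)(\tau'-\tau)+o(1)}\qquad(l\le m).
\]
The exponents stay bounded below $1$, so the term $t_l\delta$ is negligible at every step. One more application of \eqref{eq:fresh} gives $\PP_m(E_{m+1})\ge\delta^{1-m(\tau'-\tau)}>1$ for large $n$. This contradiction proves the bound on $\Rtwo$ for $d=o(n\eps)$.

\subsection{The worst-direction error}

Let $d_0=\lceil n\eps^{3/2}L^{-1/2}\rceil$. Then $d_0\ge n^{3/4}$, $d_0=o(n\eps)$ and $n/d_0=o(v_p)$. If $d\le d_0$, the claim follows from $\Rdir\ge\Rtwo$.

If $d>d_0$, restrict the inputs to the first $d_0$ coordinates and project the output onto them. This gives an $(\eps,\delta)$-DP $b$-bit scheme in dimension $d_0$ whose $\ell_2^2$ error is at most $(d_0/d)\Rdir$. By the bound just proved, $n^2\Rdir/d$ is at least $1-o(1)$ times the value of $v^*$ in dimension $d_0$.

It remains to compare $v^*$ in the two dimensions, which we do along subsequences. If $b=o(d_0)$, then $v_c=(1+o(1))\,n/(b\ln4)$ in both. If $b=\Omega(d_0)$, then $v_c=O(n/d_0)=o(v_p)$ in both. In either case the two values of $v^*$ agree up to a factor $1+o(1)$, which completes the proof.\qed

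\end{document}
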